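# The Posterior Number of Topics in Latent Dirichlet Allocation and Diophantine Approximation of the Topic Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Latent Dirichlet Allocation is usually fitted with a symmetric Dirichlet prior, under which all topics are equally frequent. We study the posterior distribution of the number of topics, $T$, when the $D$ documents come from $K$ topics with unequal frequencies. The posterior imitates the frequencies by duplicating topics, so that $T$ estimates a common denominator rather than $K$. Suppose the concentration of the Dirichlet prior is correctly specified and $T$ is unbounded. If the frequencies are rational, $T$ converges to their least common denominator. For almost every frequency vector, $T$ grows like $D^{(K-1)/(3K-1)+o(1)}$. For two topics with frequencies in the golden ratio, $T$ is a Fibonacci number with posterior probability tending to one. When $K\ge3$ and the documents are long enough, the growth law persists with an unknown concentration.

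*Key words and phrases:* Continued fractions, Diophantine approximation, latent Dirichlet allocation, marginal likelihood, number of components.

# 1 Introduction

Latent Dirichlet Allocation (LDA, Blei et al. 2003) explains a corpus through a list of topics, each of which is a distribution on a vocabulary of $V$ words, i.e. a point in the simplex $\mathbb S=\mathbb S_{V-1}$. Chen and Doss (2019) put a prior on the length $T$ of this list and developed a Markov chain for estimating its posterior distribution, $\nu_{T\mid\boldsymbol w}$. Our subject is what this posterior distribution measures.

Let the corpus $\boldsymbol w=(\boldsymbol w_1,\dots,\boldsymbol w_D)$ consist of $D$ documents with $n\ge4$ words each. We consider the following hierarchy, in which each $J_t\subset(0,\infty)$ is a compact interval, possibly a single point.

1. $T\sim\nu_T$, a prior with support $\mathcal T\subset\{2,3,\dots\}$.
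2. Given $T=t$, the concentration $A$ is uniform on $J_t$ and, independently, $\beta_1,\dots,\beta_t\overset{\text{iid}}\sim\mathrm{Dir}_V(\eta,\dots,\eta)$.
3. With $\alpha=A/t$, $\theta_1,\dots,\theta_D\overset{\text{iid}}\sim\mathrm{Dir}_t(\alpha,\dots,\alpha)$.
4. The words of document $d$ are drawn independently from $\sum_j\theta_{dj}\beta_j$.

Chen and Doss hold $\alpha$ fixed, which is the case $J_t=\{t\alpha\}$. The defaults $\alpha=50/T$ (Griffiths and Steyvers, 2004) and $\alpha=1/T$ (Řehůřek and Sojka, 2010) are the cases $J_t=\{50\}$ and $J_t=\{1\}$. Nondegenerate intervals allow $\alpha$ to be learned.

In every version, Line 3 gives each topic expected frequency $1/T$. Real corpora are seldom balanced: the five subcategories of the *Whales* corpus of Chen and Doss contain 40, 10, 61, 32 and 10 articles. So we ask where $\nu_{T\mid\boldsymbol w}$ goes when the documents follow LDA but the topics are not equally frequent.

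Specifically, there are $K\ge2$ true topics $b_1,\dots,b_K$, which are linearly independent and have positive entries. The true topic proportions are $\mathrm{Dir}_K(a_1,\dots,a_K)$. We write $A_0=\sum_ka_k$ and $p_k=a_k/A_0$, and call $p=(p_1,\dots,p_K)$ *rational* if all its entries are rational and *irrational* otherwise. The documents are iid with the resulting distribution $P_0$. Limits are taken as $D\to\infty$ with $n$ and $V$ fixed.

The model can give a topic frequency $r/T$ by listing it $r$ times. We show that the posterior does this, and that it chooses $T$ by solving a problem in rational approximation. Let

$$\Delta(t)=\min\Big\{\max_k|tp_k-r_k|:\ r\in\mathbb Z^K,\ \textstyle\sum_kr_k=t\Big\}.$$

Our main result, Theorem 2, says that for irrational $p$, under Conditions A1 and A2 below, the posterior concentrates on the near-minimizers of

$$D\kappa_t+\frac{V-1}4\,t\log(D/t),\qquad\text{where }\kappa_t\asymp\big(\Delta(t)/t\big)^2.$$

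The growth exponent and the statement about Fibonacci numbers are consequences.

For well-specified finite mixtures, the posterior on the number of components is consistent under general conditions (see Miller, 2023). The result closest to ours is that of Cai et al. (2021), who prove that this posterior escapes to infinity when the component family is misspecified. Their theorem gives neither a rate nor a description of the values taken. Ascolani (2026) obtains logarithmic growth for the number of clusters in Dirichlet process mixtures, where the growth comes largely from the prior. To our knowledge, no earlier result gives an exact polynomial rate of divergence under a proper prior on the number of components, or shows that the posterior depends on arithmetic properties of the truth.

Several of our ingredients are known. Wallach et al. (2009) argued empirically against symmetric priors, and Wang et al. (2014) report duplicated topics in large fits. Do et al. (2025) established the correspondence between LDA and moments that we use, along with inverse bounds for overfitted models whose frequencies are free. Approximation of a measure by equally weighted atoms has been studied in Wasserstein distance by Xu and Berger (2019) and Bencheikh and Jourdain (2020). The balance between approximation error and prior mass is that of the index of resolvability of Barron and Cover (1991); here we need it from both sides and with the exact constant.

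Section 2 collects facts about the distribution of one document. Section 3 treats finite $\mathcal T$, including the simulation settings of Chen and Doss. Section 4 treats unbounded $\mathcal T$, and Section 5 discusses remedies and limitations. Theorem 2 and its corollaries are proved in the text, and the remaining results in the Appendix.

# 2 The Distribution of a Document: Moments and Distance from the Truth

In this section we compare a fitted model with the truth, using bounds that are uniform in the number of fitted topics. Positive constants $c$ and $C$ may change from line to line and may depend on $V$, $n$, the true parameters and the priors. We write $x\asymp y$ for $cy\le x\le Cy$, and $|\cdot|$ for the Euclidean norm.

Let $H$ be a probability measure on $\mathbb S$ and let $X$ be the mean of a Dirichlet process with parameter $AH$. Define $P_{A,H}=E(X^{\otimes n})$, a distribution on $\{1,\dots,V\}^n$. Lines 3 and 4 give a document the distribution $P_{A,H_\beta}$, where $H_\beta=t^{-1}\sum_j\delta_{\beta_j}$. Likewise $P_0=P_{A_0,H_0}$, where $H_0=\sum_kp_k\delta_{b_k}$.

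We need two classical identities. The first follows from the Ewens sampling formula (see Do et al., 2025, Theorem 1):

$$P_{A,H}(v_1,\dots,v_n)=\frac{1}{A(A+1)\cdots(A+n-1)}\sum_\pi\prod_{B\in\pi}\Big[A\,(|B|-1)!\int\prod_{i\in B}x_{v_i}\,dH(x)\Big],\tag{2.1}$$

where $\pi$ ranges over the partitions of $\{1,\dots,n\}$. The second is the Markov–Krein identity (Cifarelli and Regazzini, 1990): if $\lambda$ is affine and $z\lambda<1$ on the support of $H$, then

$$E\big(1-z\lambda(X)\big)^{-A}=\exp\Big\{-A\int\log(1-z\lambda)\,dH\Big\}.\tag{2.2}$$

Put $\phi(x)=x^{\otimes n}$ and $M(H)=\int\phi\,dH$. The lower moments of $H$ are marginals of $M(H)$, and (2.1) can be solved for the moments one order at a time. Hence

$$P_{A,H}=\Phi_A(M(H))\quad\text{and}\quad M(H)=\Psi_A(P_{A,H})\tag{2.3}$$

for polynomial maps $\Phi_A,\Psi_A$ whose coefficients are smooth in $A$.

We measure the distance from $H$ to $H_0$ cell by cell, as in Manole and Ho (2022). Let $\rho(x)=\min_k|x-b_k|$, and partition $\mathbb S$ into cells $U_1,\dots,U_K$ according to the nearest $b_k$. Define

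$$\xi_k=H(U_k)-p_k,\qquad u_k=\int_{U_k}(x-b_k)\,dH,\qquad S_k=\int_{U_k}(x-b_k)^{\otimes2}\,dH,$$

and $s=\sum_k\operatorname{tr}S_k=\int\rho^2\,dH$. Let $\mathbb R_0^V$ be the space of vectors whose entries sum to zero. Call a triple $(\xi,u,S)$ *admissible* if $\sum_k\xi_k=0$, each $u_k\in\mathbb R_0^V$, and each $S_k$ is positive semidefinite with range in $\mathbb R^V_0$. Taylor expansion gives

$$M(H)-M(H_0)=\Lambda(\xi,u,S)+O\Big(\int\rho^3dH\Big),\tag{2.4}$$

where $\Lambda(\xi,u,S)=\sum_k\big[\xi_k\phi(b_k)+\phi'(b_k)u_k+\tfrac12\phi''(b_k)S_k\big]$.

**Lemma 1** *For admissible triples, $|\Lambda(\xi,u,S)|\asymp|\xi|+|u|+\sum_k\operatorname{tr}S_k$. For all $H$,*

$$|P_{A_0,H}-P_0|\asymp|M(H)-M(H_0)|\asymp|\xi|+|u|+s.$$

The next lemma describes the effect of a wrong concentration. Let $\lambda_1(x),\dots,\lambda_K(x)$ be the barycentric coordinates of the orthogonal projection of $x$ onto the affine hull of $b_1,\dots,b_K$. These are affine functions that sum to one. Under the true model, $\lambda_k(X)$ is distributed as $Y_k\sim\mathrm{Beta}(a_k,A_0-a_k)$.

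**Lemma 2** *Let $\chi$ be a polynomial of degree at most $n$ with $\chi(0)=\chi(1)=0$, and let $\tau=A_0-A$. Uniformly in $H$, and in $A$ in a compact subset of $(0,\infty)$,*

$$A\int\chi(\lambda_k)\,dH=\tau\,E\chi(1-Y_k)+O\big(\tau^2+|P_{A,H}-P_0|\big).$$

Write $\mathcal K(P)=\sum_vP_0(v)\log(P_0(v)/P(v))$. Pinsker's inequality gives $\mathcal K(P)\ge c|P-P_0|^2$. On distributions whose entries are bounded away from zero, we also have $\mathcal K(P)\le C|P-P_0|^2$. There $\sqrt{\mathcal K}$ is Lipschitz, because the gradient of $\mathcal K$ along the simplex is $O(|P-P_0|)$.

**Lemma 3** *Almost surely, for every $\gamma\in(0,1)$, all large $D$ and all $P$,*

$$e^{-(1+\gamma)D\mathcal K(P)-C_\gamma\log\log D}\le\prod_{d=1}^D\frac{P(\boldsymbol w_d)}{P_0(\boldsymbol w_d)}\le e^{-(1-\gamma)D\mathcal K(P)+C_\gamma\log\log D}.$$

Finally, let $m_{\boldsymbol w}(t)$ be the marginal likelihood of $T=t$, and define

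$$Z_t=m_{\boldsymbol w}(t)\Big/\prod_dP_0(\boldsymbol w_d),\qquad\kappa_t=\min_{A\in J_t,\ \beta\in\mathbb S^t}\mathcal K(P_{A,H_\beta}).$$

Then $\nu_{T\mid\boldsymbol w}(t)\propto\nu_T(t)Z_t$.

# 3 Priors with Finite Support: Convergence to a Common Denominator

Here we suppose that $\mathcal T$ is finite. We first identify the models that fit exactly.

**Lemma 4** *If $H$ has at most $t$ atoms, $n\ge2t+1$ and $P_{A,H}=P_0$, then $A=A_0$ and $H=H_0$.*

Identifiability of this kind is known: arXiv:2612.41741 obtains it from two words per topic. We include a short proof of the case we need.

Assume that the $J_t$ are either all points, in which case set $\iota=0$, or all nondegenerate, in which case set $\iota=1$. Define

$$\mathcal T_0=\{t\in\mathcal T:\ tp\in\mathbb Z^K,\ A_0\in J_t\}.$$

**Theorem 1** *Suppose that $n\ge2\max\mathcal T+2$. Almost surely:*

1. *If $t\in\mathcal T\setminus\mathcal T_0$, then $Z_t\le e^{-cD}$ for large $D$.*
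2. *If $t\in\mathcal T_0$, then*
$$\log Z_t=-\Big[\frac{(t+K)(V-1)}4+\frac\iota2\Big]\log D+O(\log\log D).$$

*Consequently, if $\mathcal T_0$ is not empty, $\nu_{T\mid\boldsymbol w}(\min\mathcal T_0)\to1$.*

The synthetic experiment of Chen and Doss has $n=300$, $\mathcal T=\{2,\dots,100\}$ and $\alpha=0.1$, so its documents are long enough for the theorem. Keep these settings, but generate the corpus from five topics with $a=(.4,.1,.6,.3,.1)$, roughly the proportions in *Whales*. The posterior then concentrates on $T=15$. It still does so if $\alpha$ has a uniform prior on an interval containing $0.1$.

**Remark 1** The example is stable under perturbation. Let $\mathcal T_0$ be nonempty and let the documents come from any distribution $P_0'$ close enough to $P_0$. Every model with $t\notin\mathcal T_0$ then has divergence at least some fixed $c$ from $P_0'$. For $t\in\mathcal T_0$, a set of positive prior probability has divergence below $c/2$. Lemma 3, applied to $P_0'$, gives $\nu_{T\mid\boldsymbol w}(\mathcal T_0)\to1$. In the example with $\alpha$ fixed, $\mathcal T_0=\{15\}$.

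**Remark 2** When $\alpha=A_0/T$, each element $t$ of $\mathcal T_0$ is a trap for samplers that change $T$ by at most one per step, as with the proposal used by Chen and Doss. Take such a chain whose invariant distribution has $T$-marginal $\nu_{T\mid\boldsymbol w}$, and start it from that distribution conditioned on $T=t$. Its law is always at most $1/\nu_{T\mid\boldsymbol w}(t)$ times the invariant distribution. Since $t\pm1\notin\mathcal T_0$, it leaves $t$ within $N$ steps with probability at most $Ne^{-cD}$, even if $\nu_{T\mid\boldsymbol w}(t)\to0$.

# 4 Priors with Unbounded Support: Rational Approximation of the Frequencies

Section 4.1 gives our conditions and evaluates $\kappa_t$. Section 4.2 locates the posterior distribution, and Section 4.3 derives the arithmetic consequences.

## 4.1 Conditions, and the Best Fit with $t$ Topics

When $\alpha$ is fixed, adding topics raises the concentration and makes all documents alike. This keeps $T$ bounded.

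**Proposition 1** *If $J_t=\{t\alpha\}$ and $\nu_T(2)>0$, there is a $t_1$ such that $\nu_{T\mid\boldsymbol w}(T>t_1)\to0$ almost surely.*

The other conventions have no such effect. For them we use two conditions.

- **A1** $\nu_T(t)\ge e^{-Ct}$ for all $t\ge2$, and all $J_t$ equal one interval $J$, which contains $A_0$.
- **A2** $|A-A_0|\le C|P_{A,H}-P_0|$ for all $A\in J$ and all $H$.

Condition A2 is trivial when $J=\{A_0\}$, that is, when $\alpha=A_0/T$. For three or more topics the concentration need not be known.

**Proposition 2** *Suppose that $K\ge3$ and $\min J\ge\max_{k\ne l}(a_k+a_l)$. Then A2 holds for all sufficiently large $n$.*

Since $K\ge3$, the lower bound on $J$ is less than $A_0$. Jiang (2026) identifies the concentration within a finite LDA model that has at least three topics. Proposition 2 differs in giving a Lipschitz bound against competitors with arbitrarily many topics, at a document length that does not depend on their number.

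By (2.3), $|P_{A,H}-P_{A_0,H}|\le C|A-A_0|$. So A2 and Lemma 1 give

$$|P_{A,H}-P_0|\asymp|A-A_0|+|\xi|+|u|+s\qquad\text{for all }A\in J\text{ and all }H.\tag{4.1}$$

Let $r(t)$ attain the minimum that defines $\Delta(t)$. It is unique when $\Delta(t)<1/2$.

**Lemma 5** *Assume A1 and A2.*

1. *Uniformly in $t$, $\kappa_t\asymp(\Delta(t)/t)^2$.*
2. *Suppose that $J=\{A_0\}$ and $p$ is irrational. There is a function $Q$, with $Q(\xi)\asymp|\xi|^2$ and $Q(x\xi)=x^2Q(\xi)$ for $x>0$, such that $\kappa_t/Q(r(t)/t-p)\to1$ as $\Delta(t)\to0$.*

## 4.2 Location of the Posterior Distribution

Define

$$F_D(t)=D\kappa_t+\frac{V-1}4\,t\log(D/t)\qquad\text{for }2\le t\le\sqrt D.$$

Set $F_D(t)=\infty$ for $t>\sqrt D$, and let $F_D^*=\min_tF_D(t)$.

**Theorem 2** *Assume A1 and A2. Almost surely:*

1. *If $p$ is rational with least common denominator $q$, then $\nu_{T\mid\boldsymbol w}(q)\to1$.*
2. *If $p$ is irrational, then $\log\sum_t\nu_T(t)Z_t=-(1+o(1))F_D^*$, and for every $\epsilon>0$,*
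$$\nu_{T\mid\boldsymbol w}\{t:F_D(t)\le(1+\epsilon)F_D^*\}\to1.$$
3. *If $p$ is irrational, then $T\to\infty$ and $\max_j\rho(\beta_j)\to0$ in posterior probability. With posterior probability tending to one, exactly $r_k(T)$ fitted topics lie in $U_k$, for each $k$.*

**Proof of Theorem 2** The second term of $F_D$ arises because each of the $t$ topics is confined, in $V-1$ directions, to a scale of $(t/D)^{1/4}$. The fourth root is familiar from overfitted mixtures (Chen, 1995). We bound every $Z_t$ from above, and then prove a matching lower bound at the minimizer of $F_D$. We work on the event of Lemma 3.

*Step 1: upper bounds.* Fix $\gamma\in(0,1/3)$. For $H=H_\beta$ we have $s=t^{-1}\sum_j\rho(\beta_j)^2$, and (4.1) gives $\mathcal K\ge cs^2$. Using $x^2\ge2x\sqrt t-t$,

$$(1-\gamma)D\mathcal K\ge(1-2\gamma)D\kappa_t+\gamma cDs^2\ge(1-2\gamma)D\kappa_t+2\sqrt{\gamma cD/t}\,\sum_j\rho(\beta_j)^2-t.$$

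The prior density of $\beta_1$ is bounded near each $b_k$, so $Ee^{-x\rho(\beta_1)^2}\le Cx^{-(V-1)/2}$ for all $x>0$. The topics are independent under the prior, and Lemma 3 therefore gives

$$\log Z_t\le-(1-2\gamma)D\kappa_t-\frac{V-1}4t\log(D/t)+C_\gamma(t+\log\log D).$$

If $t\le\sqrt D$ then $F_D(t)\ge(V-1)t(\log D)/8$. So for large $D$,

$$Z_t\le e^{-(1-3\gamma)F_D(t)}\qquad\text{for all }t\le\sqrt D.\tag{4.2}$$

By Hoeffding's inequality, $s$ is below half its prior mean with prior probability at most $e^{-ct}$. Otherwise $\mathcal K\ge c$. Hence, for large $D$,

$$Z_t\le e^{-c\sqrt D}\qquad\text{for all }t>\sqrt D.\tag{4.3}$$

*Step 2: the rational case.* The proof of Theorem 1 uses its assumption on $n$ only to find the zeros of $\mathcal K$ and to establish (4.1) near them. Here (4.1) supplies both, so the two estimates of Theorem 1 hold for each fixed $t$. With $\gamma=1/6$, (4.2) gives $Z_t\le D^{-(V-1)t/16}$ for $t\le\sqrt D$. Together with (4.3), this shows that $\sum_{t>t_1}\nu_T(t)Z_t=o(Z_q)$ for a large fixed $t_1$. Part 1 follows.

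*Step 3: the size of $F_D^*$.* From now on $p$ is irrational, so $\Delta(t)>0$ for every $t$. Fix $\delta>0$. Every orbit of a rotation of a torus is uniformly recurrent, so the set $\{t:\Delta(t)\le\delta\}$ has bounded gaps. Choose in it $t\sim(\delta^2D/\log D)^{1/3}$. Lemma 5 gives $F_D^*\le C\delta^{2/3}D^{1/3}(\log D)^{2/3}$ for large $D$. Since $\delta$ is arbitrary,

$$F_D^*=o\big(D^{1/3}(\log D)^{2/3}\big).\tag{4.4}$$

On the other hand, the arithmetic–geometric mean inequality gives $F_D(t)\ge c\Delta(t)^{2/3}D^{1/3}(\log D)^{2/3}$. Therefore

$$\Delta(t)\to0\ \text{ and }\ t\to\infty,\quad\text{uniformly over }\{t:F_D(t)\le2F_D^*\}.\tag{4.5}$$

Because $F_D(t)\ge ct\log D$, both $t$ and $\log D$ are $o(F_D^*)$ on this set.

*Step 4: the lower bound.* Let $t$ minimize $F_D$, and let $(A^*,\beta^*)$ attain $\kappa_t$. By (4.1), Lemma 5 and (4.5),

$$\max_j\rho(\beta_j^*)^2\le ts\le C\Delta(t)\to0.$$

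Put $h=(t/D)^{1/4}$ and $B=\{x\in(\mathbb R_0^V)^t:\max_j|x_j|\le h/2\}$. The linear map $Lx=t^{-1}\sum_j\phi'(\beta_j^*)x_j$ sends $B$ into a ball of radius $Ch$ in $\mathbb R^{V^n}$. Cover this ball by at most $(C/h)^{V^n}$ cubes of diameter $h^2$. Some cube has a preimage $B'\subset B$ of volume at least $(h/C)^{V^n}(ch)^{t(V-1)}$.

Fix $x'\in B'$, and consider the parameters

$$\beta=\beta^*+x-x'\quad(x\in B'),\qquad A\in J,\quad|A-A^*|\le h^2.$$

Each $\beta_j$ is near a true topic, where the prior density is bounded below. So these parameters have prior probability at least $c^th^{t(V-1)+V^n+2}$.

For these parameters, Taylor expansion gives $|M(H_\beta)-M(H_{\beta^*})|\le|L(x-x')|+Ch^2\le Ch^2$. By (2.3) and the Lipschitz property of $\sqrt{\mathcal K}$, we get $\sqrt{\mathcal K}\le\sqrt{\kappa_t}+Ch^2$, and so $D\mathcal K\le(1+\gamma)D\kappa_t+C_\gamma t$. Lemma 3 and A1 now give

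$$\log\big(\nu_T(t)Z_t\big)\ge-(1+\gamma)^2D\kappa_t-\frac{V-1}4t\log(D/t)-C_\gamma(t+\log D).$$

Since $\gamma$ is arbitrary, Step 3 yields

$$\sum_t\nu_T(t)Z_t\ge e^{-(1+o(1))F_D^*}.\tag{4.6}$$

*Step 5: conclusion.* By (4.3), (4.4) and (4.6), the values $t>\sqrt D$ are negligible. By (4.2), the remaining values contribute at most $e^{-(1-3\gamma)F_D^*}$ to the sum in (4.6). Those among them with $F_D(t)>(1+\epsilon)F_D^*$ contribute at most $e^{-(1-3\gamma)(1+\epsilon)F_D^*}$. Taking $\gamma$ small proves Part 2.

Lemma 3 and (4.6) also show that the event $D\mathcal K>2F_D^*$ has vanishing posterior probability. When $D\mathcal K\le2F_D^*$ and $F_D(T)\le2F_D^*$, (4.1) and (4.4) give

$$T(|\xi|+s)\le C\,\frac{F_D^*}{\log D}\sqrt{F_D^*/D}\to0.$$

Now $\max_j\rho(\beta_j)^2\le Ts$, and the number of fitted topics in $U_k$ is $Tp_k+T\xi_k$. With (4.5), this proves Part 3. $\square$

## 4.3 Rates of Growth and Continued Fractions

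The vector $p$ is *badly approximable* if $\Delta(t)\ge ct^{-1/(K-1)}$ for all $t\ge1$. Such vectors exist for every $K$. When $K=2$, they are those for which $p_1$ is an irrational number with bounded partial quotients, for example a quadratic irrational (Schmidt, 1980).

**Corollary 1** *Assume A1 and A2, and let $R=(D/\log D)^{(K-1)/(3K-1)}$.*

1. *If $p$ is badly approximable, there are constants $c,C$ such that $\nu_{T\mid\boldsymbol w}(cR\le T\le CR)\to1$ almost surely.*
2. *If $p$ lies outside a set of Lebesgue measure zero, then almost surely*
$$\frac{\log T}{\log D}\to\frac{K-1}{3K-1}\qquad\text{in posterior probability.}$$

**Proof** Put $\omega_0=1/(K-1)$, so that $D=R^{3+2\omega_0}\log D$. Suppose that $\Delta(t)\ge ct^{-\omega}$ for all $t$, where $\omega\ge\omega_0$. Dirichlet's theorem on simultaneous approximation supplies a $t\le R$ with $\Delta(t)\le CR^{-\omega_0}$. This $t$ must be at least $cR^{\omega_0/\omega}$. Evaluating $F_D$ there gives

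$$F_D^*\le CR^\zeta\log D,\qquad\zeta=3-2\omega_0/\omega\ge1.$$

Hence every $t$ with $F_D(t)\le2F_D^*$ satisfies

$$t\le CR^\zeta\qquad\text{and}\qquad R^{3+2\omega_0}\,t^{-2-2\omega}\le CR^\zeta.$$

If $\omega=\omega_0$, these inequalities say that $t\asymp R$. For almost every $p$, the Borel–Cantelli lemma allows every $\omega>\omega_0$, and letting $\omega\downarrow\omega_0$ gives $t=R^{1+o(1)}$. Now apply Theorem 2. $\square$

For two topics, the exact constants in Theorem 2 and Lemma 5 tell us which integers occur. Call $r/t$ a *best one-sided approximation* to $p_1$ if the closed interval between $p_1$ and $r/t$ contains no fraction with a smaller denominator. Such fractions are convergents or intermediate fractions of the continued fraction of $p_1$.

**Corollary 2** *Assume A1, with $K=2$ and $\alpha=A_0/T$, and let $p$ be badly approximable. Almost surely, the posterior probability that $r_1(T)/T$ is a best one-sided approximation to $p_1$ tends to one. In particular, if $p_1=(\sqrt5-1)/2$, then*

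$$\nu_{T\mid\boldsymbol w}(T\text{ is a Fibonacci number})\to1\qquad\text{almost surely.}$$

**Proof** Let $F_D(t)\le(1+\epsilon)F_D^*$ with $\epsilon\le1$. By the preceding proof, $t\asymp R$ and $F_D(t)\le CR\log D$, where $R=(D/\log D)^{1/5}$. Lemma 5 then gives $\Delta(t)\le C/R$. The constants do not depend on $\epsilon$.

Suppose that some $r'/t'$ with $t'<t$ lies between $p_1$ and $r_1(t)/t$. Then

$$0<\frac{r'-t'p_1}{r_1(t)-tp_1}\le\frac{t'}t<1.$$

So $r'=r_1(t')$, and both $\Delta(t')$ and $\Delta(t-t')$ are at most $\Delta(t)$. Since $p$ is badly approximable, $t'\ge cR$ and $t-t'\ge cR$.

The vector $r(t')/t'-p$ equals $r(t)/t-p$ times a number in $(0,1]$. Part 2 of Lemma 5 therefore gives $\kappa_{t'}\le(1+o(1))\kappa_t$. Also, the derivative of $x\log(D/x)$ is at least $\frac12\log D-1$ for $x\le\sqrt D$. Hence

$$F_D(t')\le(1+o(1))F_D(t)-cR\log D\le(1-c_1)F_D(t),$$

where $c_1>0$ does not depend on $\epsilon$. For small $\epsilon$ this contradicts the definition of $F_D^*$, and Theorem 2 gives the first claim.

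Now let $p_1=(\sqrt5-1)/2$, and suppose that $f_j<t<f_{j+1}$, where the $f_j$ are the Fibonacci numbers. The fractions $f_{j-2}/f_{j-1}$ and $f_{j-1}/f_j$ lie on opposite sides of $p_1$ and differ by $1/(f_{j-1}f_j)$. So any fraction strictly between them has denominator at least $f_{j-1}+f_j=f_{j+1}$. One of the two therefore lies between $p_1$ and $r_1(t)/t$, which is thus not a best one-sided approximation. $\square$

# 5 Discussion

Under a symmetric prior, $T$ is both the number of topics and the denominator of every frequency that the model can express. In the settings of Theorems 1 and 2, the second role determines the posterior. A sharply peaked posterior is therefore not in itself evidence that the corpus has that many distinct topics.

The topics themselves are recovered. In the setting of Part 3 of Theorem 2, merging fitted topics that lie within a small fixed distance of each other gives, with posterior probability tending to one, exactly $K$ groups. Their relative sizes converge to $p$. Post-processing of this kind was proposed for mixtures by Guha et al. (2021).

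Our results are asymptotic, and we have not determined the corpus size at which the effects appear. The document length in Proposition 2 is not explicit. For unbounded $\mathcal T$, we have not treated an unknown concentration when $K=2$, or an interval $J$ that misses $A_0$. For a fixed $\alpha$ outside the scope of Theorem 1 and Remark 1, we have shown only that $T$ stays bounded.

# Appendix

**Proof of Lemma 1**

The equivalence of $|P_{A_0,H}-P_0|$ and $|M(H)-M(H_0)|$ follows from (2.3). The upper bounds follow from (2.4) and the definition of $\Lambda$.

For the lower bounds, note that every polynomial of degree at most $n$ on $\mathbb S$ is a linear function of $\phi(x)$. We use the polynomials

$$g_0=\Big|x-\sum_k\lambda_kb_k\Big|^2+\sum_k\lambda_k^2(1-\lambda_k)^2,\qquad g_k=3\lambda_k^2-2\lambda_k^3,\qquad\tilde g_k=\lambda_k^2\,(x-b_k),$$

all of degree at most four. The function $g_0$ is nonnegative, vanishes only at the $b_k$, and has a positive definite Hessian on $\mathbb R_0^V$ at each of them. So $g_0\ge c\rho^2$, and $s\le C\int g_0\,d(H-H_0)\le C|M(H)-M(H_0)|$.

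Next, $g_k=1_{U_k}+O(\rho^2)$ and $\tilde g_k=(x-b_k)1_{U_k}+O(\rho^2)$. Integrating these against $H-H_0$ gives $|\xi|+|u|\le C|M(H)-M(H_0)|+Cs$.

The same linear functions, applied to $\Lambda$, give first $\sum_k\operatorname{tr}S_k\le C|\Lambda|$ and then $|\xi|+|u|\le C|\Lambda|$. $\square$

**Proof of Lemma 2**

Through order $z^n$, the Taylor coefficients of $E(1-z\lambda_k(X))^{-A}$ differ by $O(|P_{A,H}-P_0|)$ from those of

$$G(z)=E(1-zY_k)^{-A}={}_2F_1(A,a_k;A_0;z).\tag{A.1}$$

The same is then true of their logarithms. Euler's transformation of the hypergeometric function reads

$$G(z)=(1-z)^{\tau-a_k}\,{}_2F_1(\tau,A_0-a_k;A_0;z)=(1-z)^{\tau-a_k}E\big(1-z(1-Y_k)\big)^{-\tau}.$$

Take logarithms and compare the coefficients of $z^i/i$ with those given by (2.2). For $1\le i\le n$,

$$A\int\lambda_k^i\,dH=a_k-\tau+\tau E(1-Y_k)^i+O\big(\tau^2+|P_{A,H}-P_0|\big).$$

The polynomial $\chi$ has no constant term and its coefficients sum to zero, so the terms $a_k-\tau$ cancel. $\square$

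**Proof of Lemma 3**

Eventually every possible document has been observed, so we may assume that $P$ is positive. Let $\ell=\log(P_0/P)$, and let $\widehat P$ be the empirical distribution of the documents. The logarithm of the product is $-D\mathcal K-D\sum_v(\widehat P-P_0)(v)\ell(v)$.

We have $\mathcal K=\sum_vP_0(v)(e^{-\ell(v)}-1+\ell(v))$ and $e^{-x}-1+x\ge c\min(x^2,|x|)$. Hence $\max|\ell|\le C(\sqrt{\mathcal K}+\mathcal K)$. By the law of the iterated logarithm, almost surely $|\widehat P-P_0|^2\le C(\log\log D)/D$ for large $D$. So for large $D$,

$$\Big|\sum_v(\widehat P-P_0)(v)\ell(v)\Big|\le C|\widehat P-P_0|(\sqrt{\mathcal K}+\mathcal K)\le\gamma\mathcal K+C_\gamma\frac{\log\log D}D.\qquad\square$$

**Proof of Lemma 4**

Let the $y_j$ be the distinct nonzero values of $\lambda_1$ on the atoms of $H$, and let $c_j=AH(\lambda_1=y_j)$. By (2.2), $f(z)=\prod_j(1-zy_j)^{-c_j}$ agrees through order $z^n$ with the function $G$ in (A.1), taken with $k=1$. Put $g=f'/f=\sum_jc_jy_j/(1-zy_j)$. The hypergeometric differential equation for $G$ gives

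$$W(z):=z(1-z)(g'+g^2)+\big[A_0-(A+a_1+1)z\big]g-Aa_1=O(z^n).$$

The rational function $W$ is bounded at infinity and has at most $t$ poles, each of order at most two. Its numerator thus has degree at most $2t<n$, and so $W\equiv0$.

If some $y_j\neq1$, then $W$ has a double pole at $1/y_j$, because $c_j(c_j+1)>0$. Hence $g=c_0/(1-z)$ for some $c_0\ge0$. Then

$$(1-z)W(z)=(A_0c_0-Aa_1)+(c_0-A)(c_0-a_1)z.$$

The constant term gives $c_0=Ap_1<A$, and the linear term then gives $c_0=a_1=A_0p_1$. So $A=A_0$, and Lemma 1 gives $H=H_0$. $\square$

**Proof of Theorem 1**

*Proof of Part 1* By Lemma 4, $\mathcal K(P_{A,H_\beta})=0$ exactly when $A=A_0$ and $\beta$ lists each $b_k$ exactly $tp_k$ times. So $\kappa_t>0$ for $t\notin\mathcal T_0$, and Lemma 3 applies.

*Proof of Part 2* There are finitely many zeros of $\mathcal K$, and the region outside fixed neighbourhoods of them contributes at most $e^{-cD}$ to $Z_t$. In the neighbourhood of radius $\epsilon$ of a zero, $\xi=0$ and $\int\rho^3dH_\beta\le\epsilon s$. Since $n\ge6$, we may take $\chi(y)=y^3(1-y)^3$ in Lemma 2. With $P=P_{A,H_\beta}$, Lemmas 2 and 1 give

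$$|\tau|\le C(\epsilon s+\epsilon|\tau|+|P-P_0|),\qquad|u|+s\le C(|P-P_0|+|\tau|).$$

For small $\epsilon$ it follows that $|P-P_0|\asymp|\tau|+|u|+s$, which is (4.1) on this neighbourhood.

Split the displacement of $\beta$ from the zero into the cell means $x$, of dimension $K(V-1)$, and the deviations $y$ from those means, of dimension $(t-K)(V-1)$. Then $|u|\asymp|x|$ and $s\asymp|x|^2+|y|^2$, so $\mathcal K\asymp\tau^2+|x|^2+|y|^4$. The prior density is bounded above and below on the neighbourhood. For any fixed $c'>0$, the prior integral of $e^{-c'D\mathcal K}$ is therefore of order

$$D^{-\iota/2}\,D^{-K(V-1)/2}\,D^{-(t-K)(V-1)/4}.$$

Lemma 3 completes the proof. $\square$

**Proof of Proposition 1**

Let $\bar b=\sum_kp_kb_k$ and $\kappa_1=\mathcal K(\bar b^{\otimes n})=\min_x\mathcal K(x^{\otimes n})$. With $t$ topics, each coordinate of $X$ has variance at most $1/(t\alpha+1)$. So $P_{t\alpha,H}$ is within $O(t^{-1/2})$ of a distribution $x^{\otimes n}$, and lower semicontinuity gives $\liminf_t\kappa_t\ge\kappa_1$.

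Now take the two topics $\bar b\pm\epsilon(b_1-b_2)$, and put $f(v)=(b_{1v}-b_{2v})/\bar b_v$. The resulting document distribution satisfies

$$P(v)/\bar b^{\otimes n}(v)=1+\frac{\epsilon^2}{2\alpha+1}\sum_{i<j}f(v_i)f(v_j)+O(\epsilon^3).$$

Under $P_0$, the mean of $f(v_i)f(v_j)$ is $E\langle f,X\rangle^2$, which is positive because $\langle f,b_1-b_2\rangle>0$. So $\kappa_2<\kappa_1$, and hence $\kappa_t\ge\kappa_2+c$ for all $t$ beyond some $t_1$. The two-topic models with $\mathcal K<\kappa_2+c/2$ have positive prior probability, and Lemma 3 with small $\gamma$ gives the result. $\square$

**Proof of Proposition 2**

Deleting words does not increase total variation distance, so if A2 holds at one document length, it holds at all greater lengths. Suppose that it fails at every length. For each $i$ we can then choose $A_i\in J$ and $H_i$, with $\tau_i=A_0-A_i\ne0$, such that the total variation distance from the truth at length $i$ is at most $|\tau_i|/i$. At every fixed length,

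$$|P_{A_i,H_i}-P_0|=o(|\tau_i|).\tag{A.2}$$

Pass to a subsequence along which $A_i\to A$, $H_i\to H$ weakly, and $\tau_i$ has constant sign.

We first show that $A=A_0$. By (2.1) and (A.2), the vector $X$ associated with $(A,H)$ has the same moments, and so the same distribution, as under the true model. In particular $\lambda_k(X)\ge0$. This forces $\lambda_k\ge0$ $H$-almost everywhere, since a Dirichlet process can put mass arbitrarily near one on any set of positive $H$-measure.

Let $I$ be a set of one or two indices, and put $\lambda_I=\sum_{k\in I}\lambda_k$ and $a_I=\sum_{k\in I}a_k$. Then $\lambda_I(X)\sim\mathrm{Beta}(a_I,A_0-a_I)$. Since $A\ge a_I$, we have $E(1+x\lambda_I(X))^{-A}=x^{-a_I+o(1)}$ as $x\to\infty$. Take logarithms in (2.2) with $z=-x$ and divide by $\log x$. Dominated convergence gives $AH(\lambda_I>0)=a_I$. The events $\{\lambda_k>0\}$ are therefore pairwise disjoint up to null sets. They cover $\mathbb S$, so $A=\sum_ka_k=A_0$.

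Thus $\tau_i\to0$. By (A.2), (2.3) and Lemma 1 at length four, $\int\rho^2dH_i\le C|\tau_i|$. Along a further subsequence, the measures $A_i\rho^2H_i/|\tau_i|$ converge weakly to a finite measure $\sigma$. Define the positive measure $\mu=\rho^{-2}\sigma$ on $\{\rho>0\}$.

Let $\psi$ be any polynomial and let $\chi(y)=y^4(1-y)^4\psi(y)$. The function $\chi(\lambda_k)/\rho^2$ extends continuously by zero at the true topics. Lemma 2 and (A.2) therefore give

$$\int\chi(\lambda_k)\,d\mu=\pm E\chi(1-Y_k),$$

with the sign of $\tau_i$. Taking $\psi=1$ shows that the sign is positive. Finite measures with compact support are determined by their moments. So the image of $\mu$ under $\lambda_k$, restricted to $\mathbb R\setminus\{0,1\}$, is the distribution of $1-Y_k$.

Let $B$ be the set where some $\lambda_k\notin\{0,1\}$. At $\mu$-almost every point of $B$, the $\lambda_k$ lie in $[0,1]$ and sum to one. So none of them equals one, and at least two lie in $(0,1)$. Consequently

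$$\mu(B)=\sum_k\int_B\lambda_k\,d\mu=\sum_k(1-p_k)=K-1,\qquad2\mu(B)\le\sum_k\mu(0<\lambda_k<1)=K.$$

Together these give $K\le2$, a contradiction. $\square$

**Proof of Lemma 5**

*Proof of Part 1* For $H=H_\beta$, the vector $t(p+\xi)$ has integer entries that sum to $t$. So $|\xi|\ge\Delta(t)/t$, and (4.1) gives the lower bound. Rounding shows that $\Delta(t)<1$, so each $r_k(t)\ge0$. For the upper bound, take $A=A_0$ and list each $b_k$ exactly $r_k(t)$ times. Then $u=0$, $s=0$, and the document probabilities are at least $(\min_{k,v}b_{kv})^n$. Hence $\mathcal K\le C|\xi|^2\le C(\Delta(t)/t)^2$.

*Proof of Part 2* Let $\Phi'$ be the derivative of $\Phi_{A_0}$ at $M(H_0)$, and put $\|x\|_*^2=\frac12\sum_v(\Phi'x)(v)^2/P_0(v)$. The polynomial map $\Psi_{A_0}\circ\Phi_{A_0}$ is the identity on the convex set of all $M(H)$, hence on its affine hull. So $\|\cdot\|_*$ is a norm on the direction space of that hull, which contains $\Lambda(\xi,u,S)$ for every admissible triple. For $M(H)$ near $M(H_0)$,

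$$\sqrt{\mathcal K(P_{A_0,H})}=\|M(H)-M(H_0)\|_*+O\big(|M(H)-M(H_0)|^2\big).\tag{A.3}$$

Define $Q(\xi)=\min_{u,S}\|\Lambda(\xi,u,S)\|_*^2$, the minimum being over admissible triples. By Lemma 1, it is attained at a point with $|u|+\sum_k\operatorname{tr}S_k\le C|\xi|$, and $Q(\xi)\asymp|\xi|^2$. Homogeneity holds because the admissible triples form a cone.

Let $\Delta(t)\to0$, so that $t\to\infty$. If $\beta$ attains $\kappa_t$, Part 1 and (4.1) give $|\xi|+|u|+s\le C\Delta(t)/t$. So eventually $\xi=r(t)/t-p$. Also $\max_j\rho(\beta_j)^2\le ts\to0$, which makes the remainder in (2.4) $o(|\xi|)$. By (A.3), $\sqrt{\kappa_t}\ge\sqrt{Q(\xi)}-o(|\xi|)$.

Conversely, let $(u,S)$ attain $Q(\xi)$ for $\xi=r(t)/t-p$, and write $S_k=\sum_{i=1}^{V-1}y_{ki}^{\otimes2}$ with $y_{ki}\in\mathbb R_0^V$. Eventually $r_k(t)\ge2(V-1)$. Place $r_k(t)$ topics at $b_k+tu_k/r_k(t)$, and then displace $2(V-1)$ of them by the vectors $\pm\sqrt{t/2}\,y_{ki}$. All these topics are within $O(\sqrt{\Delta(t)})$ of $b_k$, so they lie in $U_k$. The resulting measure has the prescribed $\xi$ and $u$, and second moments $S_k+O(|\xi|^2)$. By (2.4) and (A.3), $\sqrt{\kappa_t}\le\sqrt{Q(\xi)}+o(|\xi|)$. $\square$

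# References

arXiv:2612.41741. The geometry of identifiability and recovery in categorical admixture models. Preprint.

Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory* **37** 1034–1054.

Bencheikh, O. and Jourdain, B. (2020). Approximation rate in Wasserstein distance of probability measures on the real line by deterministic empirical measures. arXiv:2012.09729.

Blei, D. M., Ng, A. Y. and Jordan, M. I. (2003). Latent Dirichlet allocation. *Journal of Machine Learning Research* **3** 993–1022.

Cai, D., Campbell, T. and Broderick, T. (2021). Finite mixture models do not reliably learn the number of components. *Proceedings of Machine Learning Research* **139** 1158–1169.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *The Annals of Statistics* **23** 221–233.

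Chen, Z. and Doss, H. (2019). Inference for the number of topics in the latent Dirichlet allocation model via Bayesian mixture modeling. *Journal of Computational and Graphical Statistics* **28** 567–585.

Cifarelli, D. M. and Regazzini, E. (1990). Distribution functions of means of a Dirichlet process. *The Annals of Statistics* **18** 429–442.

Do, D., Chakraborty, S., Terhorst, J. and Nguyen, X. (2025). Dirichlet moment tensors and the correspondence between admixture and mixture of product models. arXiv:2509.25441.

Griffiths, T. L. and Steyvers, M. (2004). Finding scientific topics. *Proceedings of the National Academy of Sciences* **101** 5228–5235.

Guha, A., Ho, N. and Nguyen, X. (2021). On posterior contraction of parameters and interpretability in Bayesian mixture modeling. *Bernoulli* **27** 2159–2188.

Jiang, Z. (2026). Moment-based inference for regression with latent Dirichlet covariates. arXiv:2605.30718.

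Manole, T. and Ho, N. (2022). Refined convergence rates for maximum likelihood estimation under finite mixture models. In *Proceedings of the 39th International Conference on Machine Learning*.

Miller, J. W. (2023). Consistency of mixture models with a prior on the number of components. *Dependence Modeling* **11**.

Řehůřek, R. and Sojka, P. (2010). Software framework for topic modelling with large corpora. In *Proceedings of the LREC 2010 Workshop on New Challenges for NLP Frameworks*.

Schmidt, W. M. (1980). *Diophantine Approximation*. Lecture Notes in Mathematics 785, Springer.

Wallach, H. M., Mimno, D. and McCallum, A. (2009). Rethinking LDA: Why priors matter. *Advances in Neural Information Processing Systems* **22** 1973–1981.

Wang, Y. et al. (2014). Peacock: Learning long-tail topic features for industrial applications. arXiv:1405.4402.

Xu, C. and Berger, A. (2019). Best finite constrained approximations of one-dimensional probabilities. *Journal of Approximation Theory* **244** 1–36.
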